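# Exact Thresholds and Error Floors for Transfer Learning in Linear Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auxiliary tasks can improve the main-task generalization of a narrow linear network. Liu et al. (2026) gave an upper bound on the expected error and, from it, a sufficient condition for such an improvement. We determine how far both can be strengthened in their model, which has $N$ samples, $d$ features, $K$ auxiliary tasks and width $q$. For $q=1$, we prove a finite-sample necessary and sufficient condition, valid when $K/d$ and the main task's relative error are below a universal constant. Beneficial task weights exist if and only if some auxiliary task has squared correlation with the main task above an explicit threshold, approximately $1/d-2/N$. Otherwise, every nonzero weighting strictly increases the error. The threshold does not depend on the auxiliary noise, and for $N<2d$ even an orthogonal task helps. For every width, all tasks and all weights, we prove that the excess error is at least $\sigma_m^2\max\{q/2,q-4\}/(\sqrt N+\sqrt K+1)^2$, where $\sigma_m^2$ is the main task's noise variance. A construction attains this floor, including its leading constant, when $1\ll q\ll N$. Neither result needs a spectral gap.

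## 1 Introduction

In multi-task learning, a main task is often trained together with auxiliary tasks through a shared representation. The extra labels can reduce variance, but they also pull the representation away from the main task. Linear networks are the simplest models in which a learned representation produces both effects.

Let $E_K$ be the expected main-task test error of a width-$q$ linear network trained with $K$ weighted auxiliary tasks, and let $E_0$ be the error without them. Liu et al. (2026) studied these quantities for Gaussian data. For a single shared regressor they computed the error exactly, and their formula shows that small enough weights always help. For networks they obtained an upper bound on $E_K$, which gives only a sufficient condition for $E_K<E_0$. Two questions remain: (1) For which auxiliary tasks does *some* weighting achieve $E_K<E_0$? (2) How small can the best tasks and weights make $E_K$?

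Both questions call for lower bounds that hold for all weights at once. The weights control the spectrum of the matrix that the network truncates, so no spectral gap can be assumed. We instead condition on the auxiliary data and study the fit as a function of the main labels, which enter through a rank-one update.

### 1.1 Our Contributions

**When auxiliary data help.** We answer the first question at width one. Let $\rho_k$ be the correlation between the noise-free responses of task $k$ and of the main task.

**Theorem (informal; see Theorem 3.3).** *Let $q=1$ and $K\ll d$, and suppose that $\sigma_m^2d/N$ is small compared with the main task's signal. There is an explicit threshold $\rho_*^2\approx 1/d-2/N$, possibly negative, such that some weighting gives $E_K<E_0$ if and only if $\max_k\rho_k^2>\rho_*^2$.*

The equivalence is exact at finite $N$ and $d$, including at the threshold. It has three consequences:

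- Unlike in linear regression, there are tasks for which every weighting hurts.
- Auxiliary label noise has no effect on whether beneficial weights exist.
- Tasks that cannot help individually cannot help in combination.

**How much auxiliary data help.** We answer the second question for all widths $q=o(N)$, within a factor of two for bounded $q$ and with the sharp constant for growing $q$.

**Theorem (informal; see Theorem 4.1).** *If $1\ll q\ll N$, then for every main task,*

$$\inf_{\text{auxiliary tasks, weights}}E_K-\sigma_m^2=(1+o(1))\,\frac{\sigma_m^2\,q}{(\sqrt N+\sqrt K)^2}.$$

The proof rests on a column-wise *lower* bound for the truncated SVD (Theorem 4.2): under standard Gaussian noise, a column has mean squared error at least $q-4$, whatever the signal and the other columns are.

**Table 1.** Finite-sample results for under-parameterized linear networks.

| Source | Result | Width | Assumption |
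|---|---|---|---|
| Liu et al. (2026) | Upper bound; sufficient condition for benefit | any | Spectral gap exceeds the noise for every sample |
| Theorem 3.3 | Necessary and sufficient condition | $1$ | $K/d$ and relative error small |
| Theorem 4.1 | Lower bound; matching construction | any | None for the lower bound |

### 1.2 Related Work

Wu et al. (2020) showed that linear networks transfer information only when they are narrow, and Hu et al. (2023) studied which training losses task weights can reach. Yang et al. (2025) computed asymptotic test errors. The closest work is Liu et al. (2026), whose model and questions we adopt. None of these gives a finite-sample criterion for the existence of beneficial weights in a network.

Transitions between positive and negative transfer are known in other models, including high-dimensional perceptrons (Dhifallah and Lu, 2021). Milanesio et al. (2026) relate the benefit of auxiliary learning to task correlation and label noise under stochastic gradient descent. Our threshold concerns the empirical risk minimizer. It lies at correlations of order $d^{-1/2}$, a scale that limits with fixed correlation do not resolve.

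Minimax lower bounds for transfer (Mousavi Kalan et al., 2020; Cai et al., 2026) concern the hardest instance, whereas ours hold on every instance. Lower bounds of the latter kind are known for convex least squares (Bellec, 2017; Kur and Rakhlin, 2021), but a rank constraint is not convex.

Our basic tools are classical. We use Stein's identity (Stein, 1981), which becomes an inequality for nonconvex projections (Hansen and Sokol, 2014). Mukherjee et al. (2015) applied it to the total degrees of freedom of reduced-rank regression. We also use the eigenvector formula for rank-one updates (Bunch et al., 1978). Zhang and Zhou (2024) exploited the same leave-one-column-out structure to obtain perturbation upper bounds.

## 2 Problem Setup and Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_*$ for the nuclear norm, and $\|v\|_\Omega^2=v^\top\Omega v$. The letter $C$ and the notation $O(\cdot)$ refer to universal constants. We set $\nu=N-d-1$.

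**Data.** The rows of $X\in\mathbb R^{N\times d}$ are independent $\mathcal N(0,\Sigma_x)$ vectors, with $\Sigma_x\succ0$. Each task $t\in[K]\cup\{m\}$ has labels $Y_t=Xw_t^*+\epsilon_t$, with independent noise $\epsilon_t\sim\mathcal N(0,\sigma_t^2I)$. The main task is $m$. We assume $\sigma_m>0$, $d\ge3$, $N>d+3$ and $1\le q\le K<d$.

**Linear neural networks.** Given fixed weights $\lambda_k\ge0$, the network minimizes

$$\|XBa_m-Y_m\|^2+\sum_{k=1}^K\lambda_k\|XBa_k-Y_k\|^2$$

over $B\in\mathbb R^{d\times q}$ and heads $a_t\in\mathbb R^q$. It returns $\hat w_m=\hat B\hat a_m$.

**Learning goal.** The expected test error is $E_K=\sigma_m^2+\mathbb E\|\hat w_m-w_m^*\|_{\Sigma_x}^2$. Zero weights give ordinary least squares, with error $E_0=\sigma_m^2(1+d/\nu)$.

**A reduced form.** In the proofs we rescale so that $\sigma_m=1$. We also change feature coordinates so that $\Sigma_x=I$ and $w_m^*=\beta e_1$, where $\beta=\|w_m^*\|_{\Sigma_x}/\sigma_m$. Let $X=QR$ be the QR decomposition, and define

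$$y=Q^\top Y_m=\mu+z,\qquad \mu=Rw_m^*,\qquad y^{(k)}=Q^\top Y_k=Rw_k^*+\sigma_kz^{(k)}.$$

The vectors $z,z^{(1)},\dots,z^{(K)}$ are independent standard Gaussians in $\mathbb R^d$, independent of $R$. Put

$$A=\sum_k\lambda_ky^{(k)}y^{(k)\top},\qquad \hat A=A+yy^\top,\qquad \Omega=(RR^\top)^{-1}.$$

By the Eckart–Young theorem, $R\hat w_m=T(y):=\hat Py$, where $\hat P$ projects onto a top-$q$ eigenspace of $\hat A$. Hence

$$E_K-1=\mathbb E\|T-\mu\|_\Omega^2,\qquad E_K-E_0=\mathbb E\|T-y\|_\Omega^2+2\,\mathbb E\langle z,\Omega(T-y)\rangle.\tag{1}$$

Ties do not affect $T$. By interlacing, a repeated eigenvalue of $\hat A$ is an eigenvalue of $A$. Almost surely $y$ has a nonzero projection on every eigenspace of $A$, and then the eigenvectors of $\hat A$ for that eigenvalue are orthogonal to $y$.

Finally, $2T$ is almost everywhere the gradient of the convex function $y\mapsto\max_P\{\operatorname{tr}(PA)+\|Py\|^2\}$, where $P$ ranges over rank-$q$ orthogonal projections.

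**Standard facts.** We use the following three results.

**(F1)** The entries of $R$ are independent, with $R_{ii}^2\sim\chi^2_{N-i+1}$ and $R_{ij}\sim\mathcal N(0,1)$ for $i<j$. Also, $\mathbb E(R^\top R)^{-1}=I/\nu$ (Muirhead, 1982).

**(F2)** Let $G$ be an $n\times k$ standard Gaussian matrix with $n\ge k$. Then $\mathbb E\|G\|\le\sqrt n+\sqrt k$ and $\operatorname{Var}\|G\|\le1$. With probability at least $1-2e^{-t^2/2}$, all singular values of $G$ lie within $\sqrt k+t$ of $\sqrt n$ (Davidson and Szarek, 2001). For $k\ge2$ and $1\le p<n-k+1$,

$$\mathbb E\|G^\dagger\|^p\le\left(\frac{e\sqrt n}{n-k-p+1}\right)^p$$

(Chen and Dongarra, 2005; Liu et al., 2026, Appendix B.4). In particular, $\mathbb E\|\Omega\|^2<\infty$.

**(F3)** Let $\psi$ be convex and $C^2$ on an open set of full measure, with a gradient of at most linear growth. For any fixed $\mu$ and $\Omega\succeq0$,

$$\mathbb E\langle z,\Omega\nabla\psi(\mu+z)\rangle\ge\mathbb E\operatorname{tr}\big(\Omega\nabla^2\psi(\mu+z)\big).$$

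To see this, diagonalize $\Omega$. For a nondecreasing $f$ and the standard normal density $\phi$, we have $\int xf(x)\phi(x)\,dx=\int\phi\,df\ge\int f'\phi$.

## 3 When Auxiliary Data Help

In this section $q=1$, all task vectors are nonzero, and

$$\rho_k=\frac{w_k^{*\top}\Sigma_xw_m^*}{\|w_k^*\|_{\Sigma_x}\|w_m^*\|_{\Sigma_x}}.$$

In Section 3.1 we compute the effect of a small weight and state the criterion. In Section 3.2 we show that if no small weight helps, then no weighting does.

### 3.1 An Exact Correlation Threshold

Let $\zeta\sim\mathrm{Beta}(1,N/2-1)$ and $\kappa=\zeta/(1-\zeta)$. Define

$$\begin{aligned}
f_\parallel&=(d-1)\big[2(d+2)+((d+4)N-2d-10)N\zeta-(N^2-4)N\zeta^2\big],\\
f_\perp&=-2(d-1)(d+2)+((d+4)\nu+d-6)N\zeta-(\nu-1)(\nu-3)N\zeta\kappa.
\end{aligned}$$

With $\pi=(1-\kappa/\beta^2)_+^{d/2}$, set

$$F_\parallel=\mathbb E[\pi f_\parallel],\qquad F_\perp=\mathbb E[\pi f_\perp],\qquad\theta=F_\perp/F_\parallel.$$

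Thus $\theta$ is a ratio of two one-dimensional integrals and depends only on $N$, $d$ and $\beta$.

**Theorem 3.1.** *The right derivative of $E_K$ with respect to $\lambda_k$ at $\lambda=0$ is*

$$D_k=\sigma_m^2\,\frac{\|w_k^*\|_{\Sigma_x}^2}{\|w_m^*\|_{\Sigma_x}^2}\cdot\frac{(1-\rho_k^2)F_\perp-\rho_k^2F_\parallel}{d\,\nu\,(N-2)}.$$

*In the reduced form, let $g(y)=y^\top Ay/\|y\|^2$. Then $\mathbb E\langle z,\Omega\nabla g(y)\rangle=\sum_k\lambda_kD_k$ for all weights.*

*Proof sketch.* To first order, $T-y=\frac12\nabla g$. A Laplace transform gives the average of $g$ over the noise, and Wishart moments give the average over the design. See Appendix A.1.

**Proposition 3.2.** *We always have $F_\parallel>0$. As $\beta\to\infty$, the threshold $\theta$ tends to*

$$\theta_\infty=\frac{(N-2)(N+1-2d)-2}{(d-1)(N-1)(N-4)}.$$

*For $N\ge100$, the following also hold.*

1. *If $N<2d$, then $\theta<0$ for every $\beta>0$.*
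2. *If $d/(N\beta^2)$ is below a universal constant, then*
$$\theta=\frac1d-\frac2N+O\Big(\frac1{d^2}+\frac1{N\beta^2}\Big),$$
*and in particular $|\theta|\le C/d$.*

The proof is in Appendix A.2. Our main result is that the signs of these derivatives settle the question for all weights.

**Theorem 3.3.** *There is a universal constant $c>0$ with the following property. Let $q=1$, $K\le cd$ and $\sigma_m^2d/N\le c\|w_m^*\|_{\Sigma_x}^2$.*

1. *If $\rho_k^2>\theta(1-\rho_k^2)$ for some $k$, then every sufficiently small positive weight on task $k$ alone gives $E_K<E_0$.*
2. *Otherwise, $E_K>E_0$ for every nonzero weight vector.*

*Part 1 holds without the two conditions involving $c$.*

**Remark.** The threshold on $\rho_k^2$ is $\rho_*^2=\theta/(1+\theta)$. Its form has a simple reading. Along the auxiliary direction, the network amplifies the main task's noise, at a cost of one unit. In the other directions it shrinks the estimate, saving about $(N\rho_k^2+1)\,d/(N-d)$ units. The "$+1$" comes from the chance correlation between the tasks on the sample. When $N<2d$, chance correlation alone outweighs the cost. The theorem concerns the sign of the effect, and the gain near the threshold is small.

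**Remark.** The restrictions on the signal and the width are both needed.

- Take one noise-free orthogonal task, fix $N\beta^2=d/2$, and let $N\to\infty$. Then $\theta\to1/(d-1)>0$. Yet a large weight gives least squares along $w_1^*$, whose excess error is about $\sigma_m^2(d/2+1)/N$, below $\sigma_m^2d/N$.
- At width two, the noise-free tasks $v\pm\varepsilon w_m^*$, with $v$ orthogonal to $w_m^*$, have arbitrarily small correlations with the main task. They span it, so large weights give excess error near $2\sigma_m^2/(N-3)$.

### 3.2 Proof of Theorem 3.3

Part 1 follows from Theorem 3.1, since $F_\parallel>0$ gives $D_k<0$. For Part 2 we first bound the nonlinear remainder from below, and then bound its expectation.

Let $t=t(y)$ be the top eigenvalue of $\hat A$, with unit eigenvector $v$. Put $u=y/\|y\|$, and choose the sign of $v$ so that its angle $\varphi$ with $u$ lies in $[0,\pi/2]$. Let $\gamma=\|A\|/\|y\|^2$. Projecting $tv=Av+\langle y,v\rangle y$ onto $u^\perp$ and using $t\ge\|y\|^2$ gives

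$$\sin\varphi\le\min\{1,\gamma\},\qquad\|T-y\|=\|y\|\sin\varphi.\tag{2}$$

#### 3.2.1 Bounding the Remainder without a Spectral Gap

A Taylor expansion in $\lambda$ breaks down once $\|A\|$ is comparable to $\|y\|^2$. We avoid it by finding a smooth function that touches $t$ from below.

**Lemma 3.4.** *For all weights, $E_K-E_0\ge\sum_k\lambda_kD_k+\mathbb E\,\Xi$, where*

$$\Xi=\frac{\|y\|^2\sin^2\varphi}{\|R\|^2}-\|\Omega\|\Big(2d(6+\gamma)\sin^2\varphi+\frac{6\gamma^2}{d}\Big).$$

*Proof.* Let $h(y)=t(y)-\|y\|^2-g(y)$, so that $2(T-y)=\nabla g+\nabla h$. Condition on $R$ and $A$. The function $t$ is convex, and it is smooth whenever $y$ is not orthogonal to the top eigenspace of $A$. Apply (F3) to $t$ and Stein's identity to the other two terms of $h$. The latter is valid because $\|\nabla^2g\|\le C\|A\|/\|y\|^2$ and $d\ge3$. By (1), (2) and Theorem 3.1,

$$E_K-E_0\ge\sum_k\lambda_kD_k+\mathbb E\Big[\frac{\|y\|^2\sin^2\varphi}{\|R\|^2}+\operatorname{tr}(\Omega\nabla^2h)\Big].\tag{3}$$

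Fix a point $y$ at which $h$ is smooth. Let $O$ be the planar rotation by $\varphi$ that takes $u$ to $v$, and put $\Delta=O^\top AO-A$. For $x\ne0$, use $Ox$ as a test vector in the Rayleigh quotient of $A+xx^\top$:

$$\begin{aligned}
h(x)&\ge\frac{x^\top\Delta x}{\|x\|^2}+\frac{(x^\top Ox)^2}{\|x\|^2}-\|x\|^2\\
&\ge\frac{x^\top\Delta x}{\|x\|^2}+2\cos\varphi\;x^\top Ox-(1+\cos^2\varphi)\|x\|^2.
\end{aligned}$$

Both steps are equalities at $x=y$, so $\nabla^2h(y)$ dominates the Hessian of the last expression. Let $U=I-2uu^\top$ and $\delta=u^\top\Delta u$. Since $(O+O^\top)/2\succeq\cos\varphi\,I$, we obtain

$$\nabla^2h(y)\succeq\frac{2}{\|y\|^2}(U\Delta U-\delta I)-2\sin^2\varphi\,I.\tag{4}$$

The matrix $O-I$ has at most two nonzero singular values, both equal to $2\sin(\varphi/2)$. Therefore

$$\|\Delta\|_*\le2\|A\|\,\|O-I\|_*\le6\|A\|\sin\varphi.$$

Next, $v^\top Av=t-\|y\|^2\cos^2\varphi$ and $u^\top Au+\|y\|^2=u^\top\hat Au\ge t\cos^2\varphi$. Hence

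$$\delta\le(t+\|y\|^2)\sin^2\varphi\le(2+\gamma)\|y\|^2\sin^2\varphi.$$

Substituting these two bounds into (4) yields

$$\operatorname{tr}(\Omega\nabla^2h)\ge-\|\Omega\|\big(12\gamma\sin\varphi+2d(3+\gamma)\sin^2\varphi\big).$$

Finally, use $12\gamma\sin\varphi\le6d\sin^2\varphi+6\gamma^2/d$ and insert the result in (3). ∎

#### 3.2.2 Bounding Expectations over All Weights

We now prove Part 2. Take $c\le1/400$, so that $d\ge1/c\ge400$. The constants $C$ below do not depend on $c$.

By assumption, every $D_k\ge0$ and $\rho_k^2\le\theta$. Proposition 3.2 then gives $N\ge2d$ and $\rho_k^2\le C/d$. Define

$$W=[\sqrt{\lambda_k}\,w_k^*]_{k\le K},\qquad\Gamma=\operatorname{diag}(\sqrt{\lambda_k}\,\sigma_k),\qquad Z=[z^{(k)}]_{k\le K},$$

so that $\|A\|=\|RW+Z\Gamma\|^2$. The main and auxiliary data have typical squared sizes

$$s^2=N\beta^2\ge d/c,\qquad\ell^2=\max\{N\|W\|^2,\,d\|\Gamma\|^2\}>0.$$

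Let $\mathcal G$ be the event that $\|z\|\le2\sqrt d$ and that all singular values of $R/\sqrt N$ and $Z/\sqrt d$ lie in $[1/5,2]$. By (F2), $\Pr(\mathcal G^c)\le Ce^{-d/C}$. On $\mathcal G$,

$$\|\mu\|\ge s/5,\qquad s/10\le\|y\|\le3s,\qquad\|A\|\le16\ell^2,\qquad\|\Omega\|\le25/N.$$

The event $\mathcal G$ is invariant under $Z\mapsto-Z$. On it, at least one of the two norms $\|RW\pm Z\Gamma\|$ is at least $\max\{\|RW\|,\|Z\Gamma\|\}\ge\ell/5$. Thus, for small $c$,

$$\mathcal H=\mathcal G\cap\{\|A\|\ge\ell^2/25\}\quad\text{satisfies}\quad\Pr(\mathcal H)\ge0.4.$$

**Large weights: $\ell^2\ge2000s^2$.** By (F1), for small $c$,

$$\mathbb E\hat A_{11}=s^2+1+\sum_k\lambda_k\big[(N\rho_k^2+1-\rho_k^2)\|w_k^*\|^2+\sigma_k^2\big]\le2s^2+\frac{CK}{d}\ell^2\le\frac{\ell^2}{500}.$$

By Markov's inequality, with probability at least $0.3$ both $\mathcal H$ and $\hat A_{11}\le\ell^2/50$ hold. In that case $v_1^2\le\hat A_{11}/t\le1/2$. Since $T$ is parallel to $v$ and $\mu$ is parallel to $e_1$,

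$$\|T-\mu\|_\Omega^2\ge\frac{\|\mu\|^2}{2\|R\|^2}\ge\frac{\beta^2}{200}.$$

On the other hand, $E_0-1=d/\nu\le3c\beta^2$. Hence $E_K>E_0$ for small $c$.

**Moderate weights: $\ell^2<2000s^2$.** By Lemma 3.4, it suffices to show that $\mathbb E\,\Xi>0$. On $\mathcal G$ we have $\gamma\le1600\ell^2/s^2\le C$. Since $d\le cs^2$, for small $c$,

$$\Xi\ge\frac{s^2\sin^2\varphi}{800N}-\frac{C\ell^4}{dNs^4}\qquad\text{on }\mathcal G.\tag{5}$$

Off $\mathcal G$, (2) gives $\Xi\ge-20d\|\Omega\|\gamma^2$. We use three moment bounds:

$$\mathbb E\|\Omega\|^4\le CN^{-4},\qquad\mathbb E\|A\|^8\le C\ell^{16},\qquad\mathbb E\|y\|^{-16}\le Cs^{-16}.$$

The first two follow from (F2). For the third, condition on $\mu$. Either $\|y\|\ge\|\mu\|/2$ or $|z_1|\ge\|\mu\|/2$, and the latter event has probability at most $C\|\mu\|^{-16}$. Moreover, $\|y\|\ge\|(z_2,\dots,z_d)\|$, and this norm is independent of $z_1$ and has a bounded inverse sixteenth moment. Averaging over $\|\mu\|^2\sim\beta^2\chi_N^2$ proves the bound. Hölder's inequality now gives

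$$\mathbb E[\Xi\,1_{\mathcal G^c}]\ge-Cde^{-d/C}\frac{\ell^4}{Ns^4}.\tag{6}$$

It remains to bound the angle from below. Choose a unit top eigenvector of $A$ and a unit vector in its kernel; the latter exists because $K<d$. Both are independent of $z$. With probability at least $0.84$, both have inner product at least $0.1$ in absolute value with $y$. Then $\|(A-\alpha I)y\|\ge\|A\|/20$ for every real $\alpha$. Taking $\alpha=t-\|y\|^2$ gives

$$\|A\|/20\le\|(\hat A-tI)y\|\le t\|y\|\sin\varphi.$$

On $\mathcal H$ we have $t\le Cs^2$. So, with probability at least $0.24$, the event $\mathcal G$ holds and $\sin\varphi\ge\ell^2/(Cs^3)$. Combining this with (5) and (6),

$$\mathbb E\,\Xi\ge\frac{\ell^4}{Ns^4}\Big(\frac1C-\frac Cd-Cde^{-d/C}\Big).$$

This is positive for small $c$, because $d\ge1/c$. ∎

## 4 How Much Auxiliary Data Can Help

We now allow any width and any task vectors. Section 4.1 states the error floor and the column-wise bound behind it. Section 4.2 proves the lower bounds.

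### 4.1 A Sharp Error Floor from a Column-Wise Lower Bound

**Theorem 4.1.** *For all tasks, noise levels and weights,*

$$E_K-\sigma_m^2\ge\sigma_m^2\,\frac{\max\{q/2,\;q-4\}}{(\sqrt N+\sqrt K+1)^2}.\tag{7}$$

*Conversely, fix any main task, and let $E^*$ be the infimum of $E_K$ over the auxiliary tasks, their noise levels and their weights. Then*

$$E^*-\sigma_m^2\le\frac{\sigma_m^2}{N-2}\Big(1+(N-1)\,\mathbb E\sum_{i=1}^{q-1}s_i^{-2}\Big),\tag{8}$$

*where $s_1\ge s_2\ge\cdots$ are the singular values of an $(N-1)\times(K-1)$ standard Gaussian matrix. As $q/N\to0$, the right side of (8) is at most $(1+o(1))\,\sigma_m^2\big[1/N+(q-1)/(\sqrt N+\sqrt K)^2\big]$. If also $q\to\infty$, then*

$$E^*-\sigma_m^2=(1+o(1))\,\frac{\sigma_m^2\,q}{(\sqrt N+\sqrt K)^2}.$$

**Remark.** Liu et al. (2026) work in the regime $K\ll d<N$. There, (7) and (8) agree within a factor of $2+o(1)$ at every width, and within $1+o(1)$ for growing width. The $q/N$ term in their upper bound is therefore unavoidable on *every* instance. When $K$ is proportional to $N$ and $q$ is bounded, the two bounds agree only up to a larger universal constant.

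Least squares in a known $q$-dimensional subspace containing $w_m^*$ has excess error $\sigma_m^2q/(N-q-1)$. The theorem shows that a learned representation can beat this, by the factor $(1+\sqrt{K/N})^2$ and asymptotically no more. It does so by choosing directions in which the sample happens to have large variance.

The main step is a statement about the truncated SVD. If $A=MM^\top$, then $T(y)$ is the last column of the best rank-$q$ approximation of $[M,y]$.

**Theorem 4.2.** *For every fixed $A\succeq0$, $\mu\in\mathbb R^d$ and $q<d$,*

$$\mathbb E\|T(\mu+z)-\mu\|^2\ge\max\{q/2,\;q-4\}.$$

A degrees-of-freedom argument is not enough for this. It gives $\mathbb E\langle z,T-\mu\rangle\ge q$, from which the Cauchy–Schwarz inequality yields only $q^2/d$. We instead identify $q$ fixed directions that carry the error.

### 4.2 Proof of Theorem 4.1

#### 4.2.1 Bounding the Column-Wise Error

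*Proof of Theorem 4.2.* We may assume that $A=\operatorname{diag}(a_1,\dots,a_d)$ with $a_1>\dots>a_d$. The general case follows by dominated convergence, because $\|T\|\le\|y\|$ and $T$ is continuous in $A$ wherever it is unique.

When all $y_j\ne0$, the eigenvalues of $\hat A$ interlace strictly: $t_1>a_1>t_2>\dots>t_d>a_d$. Let $u_i$ be the corresponding unit eigenvectors, and put $\alpha_i=\langle u_i,y\rangle$. The eigenvalue equation gives $u_{ij}=\alpha_iy_j/(t_i-a_j)$. Below, $i$ ranges over $1,\dots,q$ and $k$ over $q+1,\dots,d$.

**Step 1: the first $q$ coordinates are never shrunk.** Since $y-T=\sum_k\alpha_ku_k$, for $j\le q$ we have

$$T_j=(1+\eta_j)y_j,\qquad\eta_j=\sum_k\frac{\alpha_k^2}{a_j-t_k},\qquad0\le\eta_1\le\dots\le\eta_q.\tag{9}$$

By symmetry, suppose that $\mu_j\ge0$. Then $T_j-\mu_j\ge z_j$ whenever $z_j\ge0$, so

$$\mathbb E(T_j-\mu_j)^2\ge1/2.\tag{10}$$

This proves the bound $q/2$. From now on, assume $q>4$.

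**Step 2: a derivative formula.** Fix $j\le q$ and write $p_l=1/(t_l-a_j)$. Differentiating the eigenprojection gives

$$\partial_jT_j=\hat P_{jj}+\sum_{i,k}\frac{(\alpha_ku_{ij}+\alpha_iu_{kj})^2}{t_i-t_k}=\hat P_{jj}+y_j^2\sum_{i,k}\frac{\alpha_i^2\alpha_k^2(p_i+p_k)^2}{t_i-t_k}.$$

Write $(p_i+p_k)^2=(p_k-p_i)^2+4p_ip_k$, and note that $(p_k-p_i)^2/(t_i-t_k)=p_ip_k^2-p_i^2p_k$. The first part therefore contributes $(1+\eta_j)(1-\hat P_{jj})+\hat P_{jj}\eta_j$. Hence

$$\partial_jT_j=1+\eta_j-4y_j^2\sum_k\frac{\alpha_k^2\,c_j(t_k)}{a_j-t_k},\qquad c_j(t)=\sum_i\frac{\alpha_i^2}{(t_i-a_j)(t_i-t)}.\tag{11}$$

**Step 3: a gap-free estimate.** Let $V_j=\sum_{l=j}^qy_l^2$. We claim that $c_j(t)\le1/V_j$ for every $t<a_q$. We may assume $c_j(t)>0$. Partial fractions give

$$c_j(t)=\frac{1+\eta_j-\sum_i\alpha_i^2/(t_i-t)}{a_j-t},$$

so (9) implies $c_l(t)\ge c_j(t)$ for $j\le l\le q$. Put

$$x=\sum_{l=j}^qy_le_l,\qquad x'=\sum_{l=j}^q\frac{y_le_l}{a_l-t},\qquad J=\sum_i\frac{u_iu_i^\top}{t_i-t}\succeq0.$$

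Since $(Jy)_l=y_lc_l(t)$, we have $V_jc_j(t)\le x^\top Jy$. Let $\chi=\langle x,x'\rangle=\langle y,x'\rangle>0$. Multiplying $(\hat A-tI)x'=x+\chi y$ on the left by $x^\top J$ yields

$$\chi\,x^\top Jy=x^\top\hat Px'-x^\top Jx\le\chi-\sum_k\langle u_k,x\rangle\langle u_k,x'\rangle\le\chi.$$

The last step holds because both inner products have the sign of $-\alpha_k$, by the formula for $u_{kl}$. This proves the claim. With $\tau_j=y_j^2/V_j$, (11) now gives

$$\partial_jT_j\ge1+\eta_j(1-4\tau_j).$$

**Step 4: the losses telescope.** Apply (F3) with $\Omega=e_je_j^\top$, and then minimize over $\eta_j\ge0$:

$$\mathbb E(T_j-\mu_j)^2\ge1+\mathbb E\big[2\eta_j(1-4\tau_j)+\eta_j^2y_j^2\big]\ge1-\mathbb E\frac{(4\tau_j-1)_+^2}{y_j^2}.$$

For $j<q$, the inequalities $4\tau-1\le4\tau^2$ and $(4\tau-1)(1-\tau)\le9/16$ give

$$\frac{(4\tau_j-1)_+^2}{y_j^2}\le\frac{9\tau_j^2}{4(1-\tau_j)y_j^2}=\frac94\Big(\frac1{V_{j+1}}-\frac1{V_j}\Big).$$

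The sum of these terms over $j\le q-4$ has expectation at most $\frac94\mathbb E[1/V_{q-3}]\le\frac98$, because $V_{q-3}$ stochastically dominates $\chi_4^2$. Using (10) for the remaining four coordinates, the total error is at least $q-4-\frac98+2\ge q-4$. ∎

#### 4.2.2 Averaging over the Design

Choose coordinates so that all task vectors are supported on the first $K+1$ entries. Partition accordingly:

$$R=\begin{pmatrix}R_1&R_{12}\\0&R_2\end{pmatrix},\qquad T-\mu=\begin{pmatrix}\xi'\\\xi''\end{pmatrix}.$$

The second block is absent if $d=K+1$. The vector $T-\mu$ depends only on $R_1$ and the noise, so it is independent of $(R_{12},R_2)$. The law of $\xi''$ is rotation invariant. By (F1), $R_{12}$ is centered and $\mathbb E(R_2^\top R_2)^{-1}=I/\nu$. Therefore

$$\begin{aligned}
E_K-1&=\mathbb E\|R_1^{-1}(\xi'-R_{12}R_2^{-1}\xi'')\|^2+\mathbb E\|R_2^{-1}\xi''\|^2\\
&\ge\mathbb E\|R_1^{-1}\xi'\|^2+\frac{\mathbb E\|\xi''\|^2}{\nu}\ \ge\ \mathbb E\frac{\|T-\mu\|^2}{\max\{\|R_1\|^2,N\}}.
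\end{aligned}$$

Apply Theorem 4.2 conditionally on $R_1$ and $A$. By (F2),

$$\mathbb E\max\{\|R_1\|,\sqrt N\}\le\sqrt N+\sqrt{K+1}+\tfrac12\le\sqrt N+\sqrt K+1.$$

Jensen's inequality now proves (7). The construction for (8) and its asymptotics are in Appendix B. ∎

## 5 Conclusion

We established limits on auxiliary learning in linear networks that hold for all fixed task weights. At width one, beneficial weights exist exactly when some task exceeds an explicit correlation threshold, which is negative when $N<2d$. For $1\ll q\ll N$, the smallest achievable excess error is asymptotic to $\sigma_m^2q/(\sqrt N+\sqrt K)^2$. Two questions remain open: an exact criterion for $q\ge2$, where individual correlations no longer suffice, and the sharp constant in the floor for bounded $q$.

## Appendix A. Omitted Items in Section 3

### A.1 Proof of Theorem 3.1

**Differentiation.** Let only $\lambda_k$ be nonzero. First-order perturbation of the top eigenvector of $yy^\top$ gives

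$$T-y=\frac{(I-uu^\top)Ay}{\|y\|^2}+o(\lambda_k)=\tfrac12\nabla g(y)+o(\lambda_k).$$

By (2), $\|T-y\|\le\lambda_k\|y^{(k)}\|^2/\|y\|$. Since $\mathbb E[\|y\|^{-2}\mid R]\le1/(d-2)$ and $\mathbb E\|\Omega\|^2<\infty$, dominated convergence applies in (1). The derivative is therefore $\mathbb E\langle z,\Omega\nabla g\rangle$, evaluated at $A=y^{(k)}y^{(k)\top}$.

This expression is linear in $A$, which gives the second claim of the theorem. It vanishes for $A=I$, so the auxiliary noise contributes nothing. What remains is a quadratic form in $w_k^*$ that is invariant under orthogonal maps fixing $e_1$. Thus

$$D_k=\|w_k^*\|^2\big(\rho_k^2D^{(1)}+(1-\rho_k^2)D^{(2)}\big),$$

where $D^{(j)}$ is the value at $A=Re_je_j^\top R^\top$.

**Averaging over the noise.** Let $A_0=A-(\operatorname{tr}A/d)I$. Completing the square gives

$$\mathbb E_z\big[y^\top A_0y\,e^{-\omega\|y\|^2/2}\big]=(1+\omega)^{-d/2-2}\,e^{-\frac{\omega\|\mu\|^2}{2(1+\omega)}}\,\mu^\top A_0\mu.$$

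Integrate over $\omega>0$ and substitute $x=\omega/(1+\omega)$:

$$\mathbb E_zg(\mu+z)=\frac{\operatorname{tr}A}{d}+\frac12\int_0^1(1-x)^{d/2}e^{-x\|\mu\|^2/2}\,\mu^\top A_0\mu\,dx.$$

By Stein's identity, $\mathbb E_z\langle z,\Omega\nabla g\rangle$ is the trace of $\Omega$ times the Hessian of this function in $\mu$. Write $S=R^\top R$, $\tau=\operatorname{tr}S^{-1}$ and $\kappa=x\beta^2$. Since $\mu=\beta Re_1$, we obtain

$$D^{(j)}=\frac12\int_0^1(1-x)^{d/2}\,\mathbb E\big[e^{-\kappa S_{11}/2}I_j\big]\,dx,\tag{12}$$

where

$$I_j=2-\frac{2\tau S_{jj}}d-4\kappa\Big(1_{\{j=1\}}S_{11}-\frac{S_{jj}}d\Big)+\Big(S_{1j}^2-\frac{S_{11}S_{jj}}d\Big)(\kappa^2-\kappa\tau).$$

**Averaging over the design.** Put $n=d-1$, and write

$$R=\begin{pmatrix}r&b^\top\\0&R'\end{pmatrix},\qquad S'=R'^\top R'.$$

Then $S_{11}=r^2$, $S_{12}=rb_1$, $S_{22}=b_1^2+S'_{11}$ and

$$\tau=\frac{1+b^\top S'^{-1}b}{r^2}+\operatorname{tr}S'^{-1}.$$

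By (F1), $r$, $b$ and $S'$ are independent, and $\mathbb ES'^{-1}=I/\nu$. Hence

$$\mathbb E[\tau\mid r]=\frac{(N-2)/r^2+n}\nu,\qquad\mathbb E[\tau b_1^2\mid r]=\frac{N/r^2+n}\nu.$$

Applying the first identity to $S'$ gives $\mathbb E[S'_{11}\operatorname{tr}S'^{-1}]=(n(N-1)-2)/\nu$. It follows that

$$\mathbb E[\tau S_{22}\mid r]=\frac{N(N-2)/r^2+nN-2}\nu.$$

Substituting these moments into $I_j$,

$$\begin{aligned}
d\nu\,\mathbb E[I_1\mid r]&=n\big[2(\nu-1)-2r^2-(4\nu+N-2)\kappa r^2+(\nu\kappa^2-n\kappa)r^4\big],\\
d\nu\,\mathbb E[I_2\mid r]&=2d\nu-2nN+4-\frac{2N(N-2)}{r^2}+(5\nu-1)N\kappa\\
&\qquad+(n(\nu+1)-2)\kappa r^2-\nu(\nu+1)\kappa^2r^2.
\end{aligned}$$

Let $\zeta=\kappa/(1+\kappa)$. The factor $e^{-\kappa r^2/2}$ has mean $(1-\zeta)^{N/2}$, and it tilts the law of $r^2$ to $(1-\zeta)\chi_N^2$. Under the tilted law,

$$\mathbb Er^2=(1-\zeta)N,\qquad\mathbb Er^4=(1-\zeta)^2N(N+2),\qquad\mathbb Er^{-2}=\frac{1+\kappa}{N-2}.$$

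Using $\kappa=\zeta+\zeta\kappa$, the two displayed expressions have tilted means $-f_\parallel$ and $f_\perp$. Finally, $dx=d\zeta/(\beta^2(1-\zeta)^2)$, and the Beta density is $(N/2-1)(1-\zeta)^{N/2-2}$. So (12) becomes

$$D^{(1)}=-\frac{F_\parallel}{\beta^2d\nu(N-2)},\qquad D^{(2)}=\frac{F_\perp}{\beta^2d\nu(N-2)}.$$

Undoing the normalization gives the theorem. ∎

### A.2 Proof of Proposition 3.2

We have $\mathbb E\zeta=2/N$, $\mathbb E\zeta^2=8/(N(N+2))$ and $\mathbb E\zeta\kappa=8/(N(N-4))$. Therefore

$$\mathbb Ef_\parallel=2d(d-1)(N-1),\qquad\mathbb Ef_\perp=\frac{2d\,[(N-2)(N+1-2d)-2]}{N-4}.\tag{13}$$

Since $\pi\to1$ as $\beta\to\infty$, this gives the limit $\theta_\infty$.

As a function of $\zeta$, $f_\parallel$ is concave and positive at $0$. If it never changes sign, then $F_\parallel>0$. Otherwise it changes sign once, at some $\zeta_0$. Since $\pi$ is nonincreasing and $\pi(\zeta_0)<\pi(0)$,

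$$F_\parallel=\mathbb E\big[(\pi-\pi(\zeta_0))f_\parallel\big]+\pi(\zeta_0)\,\mathbb Ef_\parallel>0.$$

**Part 1.** Write $f_\perp=b_0+b_1\zeta-b_2/(1-\zeta)$, where

$$b_2=N(\nu-1)(\nu-3)\ge0,\qquad b_1=b_2+N((d+4)\nu+d-6).$$

Since $N<2d$ implies $\nu<d$, we have $b_1\ge2b_2$. Thus

$$\tilde f=b_0+b_1\zeta-b_2\min\{1/(1-\zeta),\sqrt2\}$$

is nondecreasing and at least $f_\perp$. For $N\ge100$,

$$\mathbb E(\tilde f-f_\perp)\le b_2\,\mathbb E\Big[\frac{1_{\{1-\zeta<2^{-1/2}\}}}{1-\zeta}\Big]\le4N^32^{-N/4}<1.$$

By (13), $\mathbb Ef_\perp\le-4d/(N-4)<-2$, so $\mathbb E\tilde f<0$. Chebyshev's association inequality now gives $F_\perp\le\mathbb E[\pi\tilde f]\le\mathbb E\pi\,\mathbb E\tilde f<0$.

**Part 2.** Let $\varepsilon=d/(N\beta^2)$. Bernoulli's inequality gives $0\le1-\pi\le\varepsilon N\kappa/2$. Moreover,

$$|f_\parallel|\le Cd^2N(1+N\kappa)^2,\qquad|f_\perp|\le CdN(1+N\kappa)^2,\qquad\mathbb E(1+N\kappa)^3\le C.$$

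Hence $F_\parallel=(1+O(\varepsilon))\,\mathbb Ef_\parallel$ and $F_\perp=\mathbb Ef_\perp+O(\varepsilon dN)$. For small $\varepsilon$, this gives $\theta=\theta_\infty+O(\varepsilon/d)$. The claim follows because $\theta_\infty=1/d-2/N+O(d^{-2})$. ∎

## Appendix B. Omitted Items in Section 4

**The construction.** In the reduced form, take noise-free auxiliary tasks $w_k^*=e_k$ for $k\in[K]$. Set $\lambda_1=L^2$ and $\lambda_2=\dots=\lambda_K=L$, and let $L\to\infty$. Write the leading $K\times K$ block of $R$ as

$$\begin{pmatrix}r&b^\top\\0&R'\end{pmatrix}.$$

By (F1), the singular values of $R'$ have the same law as the $s_i$ in (8). We have

$$\hat A/L=Lr^2e_1e_1^\top+\sum_{k=2}^KRe_ke_k^\top R^\top+o(1).$$

The top eigenvector tends to $e_1$. The next $q-1$ eigenvectors tend to the top eigenvectors of the compression of the sum to $e_1^\perp$. These are the leading left singular vectors $v_1,\dots,v_{q-1}$ of $R'$, padded with zeros.

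The limiting projection $P$ is independent of $z$ and fixes $\mu$, so $T-\mu\to Pz$. Since $\|T\|\le\|y\|$, dominated convergence gives

$$E_K-1\to\mathbb E\Big[\|R^{-1}e_1\|^2+\sum_{i<q}\|R^{-1}v_i\|^2\Big]=\mathbb Er^{-2}+(1+\mathbb Er^{-2})\,\mathbb E\sum_{i<q}s_i^{-2}.$$

The last step averages over the independent Gaussian vector $b$. As $\mathbb Er^{-2}=1/(N-2)$, this proves (8).

**Asymptotics.** Let $q\ge2$ and $q/N\to0$. Pass to a subsequence along which $K/N$ converges.

- If the limit is zero, (F2) shows that $s_{q-1}/(\sqrt N+\sqrt K)\to1$ in probability.
- If the limit is positive, then $q=o(K)$. The empirical law of the $s_i^2/N$ converges to the law of Marchenko and Pastur (1967), which puts positive mass in every neighborhood of its upper edge $\lim(1+\sqrt{K/N})^2$. Together with (F2), this gives the same conclusion.

Finally, $s_{q-1}$ is at least the smallest singular value of an $(N-1)\times(q-1)$ Gaussian submatrix. By (F2), or a $\chi^2$ moment when $q=2$, the variables $Ns_{q-1}^{-2}$ have bounded second moments and so are uniformly integrable. Hence

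$$\mathbb E\sum_{i<q}s_i^{-2}\le(1+o(1))\,\frac{q-1}{(\sqrt N+\sqrt K)^2}.$$

This gives the stated bound on (8). When $q\to\infty$, it matches (7). ∎
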